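# The price of distribution-free coverage over exponentially many subgroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution-free prediction interval can be made valid within each of a few subgroups at little cost. Validity within every subgroup of a given probability, by contrast, makes it as long as a trivial and very conservative construction. We ask how many subgroups it takes to pass from the first situation to the second, and what the price is along the way. For $e^{\kappa n}$ subgroups and $n$ observations, we find the exact worst-case limit of the optimal length at every distribution with nonatomic features and an integrable response. It is the length needed by an oracle who knows the distribution, but who must cover subgroups whose membership carries $\kappa$ nats of information about the response, given the features. A single method attains this limit at all such distributions. In a location family we solve the problem explicitly: the trivial length is reached at a sharp threshold, below which the optimal interval has a random width. The same limit governs subgroups defined by sparse half-spaces, balls or boxes in high dimensions.

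## 1 Introduction

Suppose that $(X_1,Y_1),\dots,(X_{n+1},Y_{n+1})$ are i.i.d. draws from a distribution $P$ on $\mathbb R^d\times\mathbb R$. We see the first $n$ pairs and $X_{n+1}$, and report a set $\widehat C_n(X_{n+1})$ that is meant to contain $Y_{n+1}$. We would like this prediction to be reliable within subgroups of the population, whatever $P$ may be.

For example, a clinic may predict a drug response from a million genetic markers. It would like its intervals to be valid for any sizeable group of patients who can be described by a rule on five of those markers. These groups form a tiny fraction of all possible groups, but the logarithm of their number may well be comparable to the number of patients in the study. How much longer must the intervals be?

To state the question precisely, fix $\alpha,\delta\in(0,1)$ and a class $\mathfrak X$ of subsets of $\mathbb R^d$ that includes $\mathbb R^d$. Following Barber, Candès, Ramdas and Tibshirani (2021), a method satisfies $(1-\alpha,\delta,\mathfrak X)$-CC if

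$$
\mathbb P\{Y_{n+1}\in\widehat C_n(X_{n+1})\mid X_{n+1}\in\mathcal X\}\ge1-\alpha
\quad\text{for all }P\text{ and all }\mathcal X\in\mathfrak X\text{ with }P_X(\mathcal X)\ge\delta. \tag{1}
$$

It satisfies $(1-\alpha,\delta,\mathfrak X)$-CCE if the same holds under every exchangeable law of the $n+1$ pairs. We write $\mathrm{Len}_n(P,\mathfrak X)$ for the infimum, over all CC methods, of the expected length under $P$. We write $\mathrm{Len}^{\rm ex}_n(P,\mathfrak X)$ for the infimum over CCE methods, so that $\mathrm{Len}_n\le\mathrm{Len}_n^{\rm ex}$.

Barber et al. show that very rich classes allow nothing better than a trivial method, while classes of small VC dimension allow the length of an oracle. Our aim is to determine the whole curve between these two extremes.

### 1.1 Summary of contributions

Our main result (Theorems 1 and 2) is the formula

$$
\lim_{n\to\infty}\ \sup_{|\mathfrak X|\le e^{\kappa n}}\mathrm{Len}_n(P,\mathfrak X)=\Lambda_P(\kappa).
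$$

Here $\Lambda_P(\kappa)$ is the shortest length of a rule, designed with knowledge of $P$, that has coverage $1-\alpha$ given $G=1$ for every binary variable $G$ with

$$
\mathbb P\{G=1\}\ge\delta\qquad\text{and}\qquad I(G;Y\mid X)\le\kappa.
$$

The limit is attained by a method that satisfies (1) at every sample size and knows neither $P$ nor $\kappa$. Replacing CC by CCE does not change the limit.

In a location family, Theorem 3 identifies the optimal rule and the exact exponent $\kappa_*$ at which it becomes trivial. This exponent can be very small. With Gaussian noise, $\alpha=0.05$ and $\delta=0.1$, about $2^{n/30}$ subgroups are already as costly as all subgroups together.

Finally, the worst case occurs for familiar classes. Theorem 4 shows that half-spaces, balls and boxes involving $s$ out of $d$ independent features all have this limit, with $\kappa=\lim n^{-1}\log\binom ds$. For CCE this holds whenever $s=o(n)$. For CC we also require $d$ to grow faster than every power of $n$.

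### 1.2 Notation

We write $P\phi$ for $\mathbb E[\phi(X,Y)]$ and $P_n\phi$ for the average of $\phi$ over the training data. All sets, functions and suprema are assumed measurable. Logarithms are natural, $H$ is the binary entropy, and $\mathrm{kl}(u\|v)$ is the relative entropy between Bernoulli distributions.

Prediction sets may be randomized. A set $C(x)$ has the *inclusion function* $h(x,y)=\mathbb P\{y\in C(x)\}$. Conversely, any $h$ with values in $[0,1]$ is realized by $\{y:h(x,y)>U\}$, with $U$ uniform on $[0,1]$. The expected length is

$$
\ell(h)=\mathbb E\int h(X,y)\,dy.
$$

For a method $\widehat C_n$, we set $h_n(x,y)=\mathbb P\{y\in\widehat C_n(x)\}$, with training data drawn from $P$. Its expected length is then $\ell(h_n)$. Lastly, $m_n(\mathfrak X)\le|\mathfrak X|$ denotes the largest number of subsets that $\mathfrak X$ cuts out of $n$ points.

## 2 Background

### 2.1 Coverage over subgroups

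Coverage conditional on the exact value of a nonatomic $X_{n+1}$ requires infinite expected length (Vovk, 2012; Lei and Wasserman, 2014). Tibshirani, Barber and Ramdas (2026) give a recent account of this fact through hypothesis testing.

For the relaxation (1), let $L_P(1-\beta)=\inf\{\ell(h):Ph\ge1-\beta\}$. Barber et al. (2021) prove that, if $\mathfrak X$ contains all sets and $P_X$ is nonatomic, then every CC method has expected length at least

$$
L_P^{\rm all}=\inf_{c\in[0,1]}\frac{1-\alpha}{1-c\alpha}\,L_P(1-c\alpha\delta). \tag{2}
$$

We call this the *trivial length*. It corresponds to asking for marginal coverage $1-c\alpha\delta$ and occasionally reporting the empty set. They obtain the same bound under CCE when $P_X$ has a density and $\mathfrak X$ shatters almost every set of $2n+2$ points. Under CC, they remark that their argument needs many more than $n^2$ points. In the other direction, they give an oracle guarantee when $\mathrm{VC}(\mathfrak X)\ll\delta n/\log^2n$.

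Later work has sharpened the positive side. Jung et al. (2023) and Deng, Ardeshir and Hsu (2023) treat finite families of overlapping groups. Gibbs, Cherian and Candès (2025) obtain exact coverage over a finite-dimensional linear class. For coverage conditional on the training data, Areces et al. (2024), Duchi (2025) and Bairaktari, Wu and Wu (2025) establish minimax rates for the coverage error, up to constant or logarithmic factors. These results concern classes whose complexity is small relative to $n$. To our knowledge, they and other published results do not determine the optimal length, or the onset of (2), when $\log|\mathfrak X|$ is proportional to $n$.

### 2.2 Tools from information theory

Our lower bounds use *soft covering* (Wyner, 1975; Han and Verdú, 1993). If a codeword is drawn from a random codebook whose rate exceeds the mutual information of a channel, then the channel output is close to an i.i.d. sequence. We need a version for codebooks with a product structure. Such codebooks appear in multiple-access channels (Steinberg, 1998) and sparse superposition codes (Joseph and Barron, 2012). Related thresholds occur in sparse regression and sparse classification (Reeves, Xu and Zadik, 2019; Niles-Weed and Zadik, 2021). We prove the version we need by combining a fractional moment bound in the style of Hayashi (2011) with the entropy inequality of Han (1978).

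Our upper bounds use the converse argument of rate–distortion theory (Shannon, 1959) to control the bias of a subgroup selected from the data, in the spirit of Russo and Zou (2016). These tools are classical. The contribution here is to show that, for problem (1), they lead to matching bounds, and to solve the resulting optimization problem.

## 3 Coverage over exponentially many subgroups

### 3.1 Subgroups with limited information about the response

For a function $g(x,y)$ with values in $[0,1]$, let $G$ be Bernoulli with mean $g(X,Y)$ given $(X,Y)$. We think of $\{G=1\}$ as a subgroup whose membership may depend on the response. Put $\bar g(x)=\mathbb E[g(X,Y)\mid X=x]$ and

$$
I(g)=I(G;Y\mid X)=\mathbb E\big[\mathrm{kl}\big(g(X,Y)\,\|\,\bar g(X)\big)\big],
\qquad
\mathcal G_\kappa=\{g:Pg\ge\delta,\ I(g)\le\kappa\}.
$$

We call $h$ *feasible at $\kappa$* if $P[gh]\ge(1-\alpha)Pg$ for all $g\in\mathcal G_\kappa$, and define

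$$
\Lambda_P(\kappa)=\inf\{\ell(h):h\text{ is feasible at }\kappa\}. \tag{3}
$$

The map $g\mapsto I(g)$ is convex and vanishes on constants. Mixing $g$ with a constant therefore cannot increase it. In particular, rescaling shows that it suffices to check feasibility when $Pg=\delta$.

At $\kappa=0$, membership depends only on $X$, so $\Lambda_P(0)$ is the length needed to protect all subgroups when $P$ is known. At the other end we recover (2).

**Proposition 1.** *If $\kappa\ge H(\delta)$, then $\Lambda_P(\kappa)=L_P^{\rm all}$.*

All proofs appear in the Appendix.

### 3.2 A lower bound

**Theorem 1.** *Suppose that $P_X$ has no atoms, and let $\kappa>0$. There are classes $\mathfrak X_n$ with $|\mathfrak X_n|\le e^{\kappa n}$ such that*

$$
\liminf_{n\to\infty}\mathrm{Len}_n(P,\mathfrak X_n)\ge\Lambda_P(\kappa).
$$

Why should subgroups defined by $X$ behave as though they could see $Y$? Take $g$ with $I(g)<\kappa$, and draw $e^{\kappa n}$ subgroups at random. For each subgroup, there is a distribution under which its members respond like the population with $G=1$, and its nonmembers like the population with $G=0$. A valid method must work under each of these distributions. Soft covering shows that $n$ observations from a randomly chosen one look like $n$ observations from $P$.

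All of these distributions have the same $P_X$, and their densities with respect to $P$ are bounded above and below. The bound therefore persists if the feature distribution is known exactly.

### 3.3 A matching upper bound

Let $\mathcal H$ be a list of at most $K$ inclusion functions, where $K\ge1$, fixed before seeing the data. We audit each candidate by computing

$$
T(h)=\max_{\mathcal X\in\mathfrak X}\Big\{P_n[\mathbf 1_{\mathcal X}(1-h)]-\alpha\max\big(P_n\mathbf 1_{\mathcal X},\delta\big)\Big\}. \tag{4}
$$

With $\tau=\sqrt{\log((K+3)n)/(2n)}$, the method is as follows.

1. If $\tau>\alpha\delta/4$, report $\mathbb R$.
2. Otherwise, among the candidates with $T(h)\le-3\tau$, use the one with the smallest empirical length $\widehat\ell(h)=n^{-1}\sum_{i\le n}\int h(X_i,y)\,dy$.
3. If no candidate passes, report $[-\widehat t,\widehat t\,]$, where $\widehat t=2P_n|y|/(\alpha\delta)$.

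Testing a list of candidates and keeping a good one is a familiar strategy; see, e.g., Angelopoulos et al. (2021). Here the margin $\tau$ does not depend on $\mathfrak X$, because (1) concerns one subgroup at a time.

In practice the candidates could be fitted on separate data. For a general guarantee we use a *generic list*. Enumerate the functions on $\mathbb R^{d+1}$ that have bounded support, take rational values in $[0,1]$, and are constant on the cubes of some dyadic grid. Set $K=n$, and keep those among the first $n$ functions that vanish for $|y|>\log n$.

**Theorem 2.** *For every $n$, $\mathfrak X$ and $\mathcal H$, this method satisfies $(1-\alpha,\delta,\mathfrak X)$-CC. Suppose further that $\mathbb E|Y|<\infty$, that $\kappa>0$, and that $\limsup_n n^{-1}\log m_n(\mathfrak X_n)\le\kappa$. Then, with the generic list,*

$$
\limsup_{n\to\infty}\mathbb E\big[\mathrm{leb}(\widehat C_n(X_{n+1}))\big]\le\Lambda_P(\kappa).
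$$

*Under the same assumptions, $\limsup_n\mathrm{Len}^{\rm ex}_n(P,\mathfrak X_n)\le\Lambda_P(\kappa)$.*

The last claim uses a full conformal version of the audit. That version is valid under every exchangeable law, but is tuned to be short at the given $P$. Combining the two theorems answers our question.

**Corollary 1.** *If $P_X$ has no atoms and $\mathbb E|Y|<\infty$, then for every $\kappa>0$,*

$$
\lim_{n\to\infty}\sup_{|\mathfrak X|\le e^{\kappa n}}\mathrm{Len}_n(P,\mathfrak X)
=\lim_{n\to\infty}\sup_{|\mathfrak X|\le e^{\kappa n}}\mathrm{Len}^{\rm ex}_n(P,\mathfrak X)
=\Lambda_P(\kappa).
$$

### 3.4 Special case: a location family

We now solve (3) in the model

$$
Y=\mu(X)+\epsilon,\qquad \epsilon\text{ independent of }X, \tag{5}
$$

where $\epsilon$ has a density $f$ that is continuous, symmetric, and strictly decreasing on $[0,\infty)$. Let $q_\beta$ be the $(1-\beta)$-quantile of $|\epsilon|$. It suffices to consider functions $g,h$ of the residual $y-\mu(x)$, as shown in Appendix B.2, so we write $\Lambda_f$ for $\Lambda_P$.

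Write $[u]_a^b=\min\{\max\{u,a\},b\}$. Let $t_1$ solve $\int\min(f,t_1)=\delta$, and define

$$
t_*=\min\{t_1,f(q_{\alpha\delta})\},\qquad
g_*=[t_*/f]_{a_*}^1,\qquad
\kappa_*=\int\mathrm{kl}(g_*\|\delta)\,f,
$$

where $a_*\in[0,\delta]$ is the smallest number for which $\int g_*f=\delta$.

**Theorem 3.** *Under (5), the following statements hold.*

*(a) $\Lambda_f(\kappa)=L_P^{\rm all}$ if and only if $\kappa\ge\kappa_*$.*

*(b) If $0<\kappa<\kappa_*$, the optimal function of the residual is unique up to null sets. It is*

$$
h=\frac{\operatorname{logit}b-\operatorname{logit}g}{\operatorname{logit}b-\operatorname{logit}a},
\qquad g=[t/f]_a^b, \tag{6}
$$

*where $0<a<b<1$ and $t>0$ form any solution of*

$$
\int gf=\delta,\qquad \int ghf=(1-\alpha)\delta,\qquad \int\mathrm{kl}(g\|\delta)f=\kappa. \tag{7}
$$

*Such a solution exists.*

*(c) The nonrandom interval $\mu(x)\pm q_\beta$ is feasible at $\kappa$ if and only if either $\beta\le\alpha\delta$, or $\beta\in(\alpha\delta,\alpha]$ and*

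$$
\delta\,\mathrm{kl}(\alpha\|\beta)+(1-\delta)\,\mathrm{kl}\Big(\frac{\beta-\alpha\delta}{1-\delta}\,\Big\|\,\beta\Big)\ge\kappa. \tag{8}
$$

*The second case is impossible once $\kappa\ge H(\alpha\delta)-\delta H(\alpha)$.*

The function $h$ in (6) is continuous and decreases to zero away from the origin. It therefore describes an interval centered at $\mu(x)$ with a random radius. By uniqueness, for $0<\kappa<\kappa_*$ it is strictly shorter on average than every feasible interval obtained by raising the marginal coverage level. The clipping in (6) resembles the least favorable distributions of robust testing (Huber, 1965; Levy, 2009).

For a concrete case, take standard Gaussian noise, $\alpha=0.05$ and $\delta=0.1$. The length rises from $3.92$ at $\kappa=0$ to the trivial value $5.61$. Numerical evaluation gives $a_*\approx0.085$ and $\kappa_*\approx0.0226$. Nonrandom intervals already become trivial at $\kappa\approx0.0116$, so randomization nearly doubles the exponent that can be tolerated.

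We can also read this example in terms of VC dimension. Since $\mathrm{VC}(\mathfrak X)\le\log_2|\mathfrak X|$, some classes of VC dimension at most $0.033n$ force the trivial length in the limit, even for i.i.d. data. By Sauer's lemma and Theorem 2, classes of VC dimension at most $0.003n$ never do, because $H(0.003)<\kappa_*$.

## 4 Subgroups defined by a few features

The classes in Theorem 1 are built at random, and one might hope that structured classes are cheaper. We now return to the kind of subgroup described in the introduction.

Assume (5), with $f$ fixed and $\mathbb E|\epsilon|<\infty$. Suppose that the $d$ coordinates of $X$ are i.i.d. with an arbitrary density. The dimension $d$, the sparsity $s$ and the function $\mu$ may vary with $n$. Let $\mathfrak X_n$ consist of $\mathbb R^d$ and all sets

$$
\{x:x_S\in A\},\qquad S\subseteq\{1,\dots,d\},\quad |S|=s.
$$

Here $A$ ranges over one of three families in $\mathbb R^s$: the half-spaces, the Euclidean balls, or the products of intervals.

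**Theorem 4.** *Suppose that $s=o(n)$ and $n^{-1}\log\binom ds\to\kappa\in(0,\infty)$. For each of the three families:*

*(a) $\mathrm{Len}^{\rm ex}_n(P,\mathfrak X_n)\to\Lambda_f(\kappa)$.*

*(b) If $\log d/\log n\to\infty$, then also $\mathrm{Len}_n(P,\mathfrak X_n)\to\Lambda_f(\kappa)$.*

*(c) For each $\kappa'\in(0,\kappa)$ there is a constant $\gamma$, depending only on $\delta$ and $\kappa'/\kappa$, such that $d\ge n^\gamma$ implies $\liminf_n\mathrm{Len}_n(P,\mathfrak X_n)\ge\Lambda_f(\kappa')$.*

Thus neither the shape of the subgroups nor the distribution of the individual features affects the limit. Only the number of ways to choose the features matters. When $\kappa>\kappa_*$, part (c) shows that the trivial length is unavoidable for i.i.d. data in polynomial dimension, even when $\mu$ is known.

## 5 Discussion

We have shown that, in the worst case, protecting $e^{\kappa n}$ subgroups without knowing the distribution costs exactly as much as protecting subgroups that see $\kappa$ nats of the response when the distribution is known. The oracle length and the trivial length (2) are the two ends of this curve.

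Several questions remain. Our coverage guarantees hold at every sample size, but our length results are asymptotic, and the size of the second-order term is unknown. We have not determined the i.i.d. limit in Theorem 4 when $d$ is a small power of $n$. The audit (4) can also be expensive to compute. Finally, intervals of random width may be unwelcome in applications, as Min et al. (2026) discuss. Theorem 3(c) quantifies the cost of insisting on a fixed width in the limiting problem.

## A Proofs of the main results (Theorems 1 and 2)

Throughout the Appendix, let

$$
\Delta(h)=\sup_{g\in\mathcal G_\kappa}P[g(1-\alpha-h)].
$$

Then $h$ is feasible if and only if $\Delta(h)\le0$. The functional $\Delta$ is convex and $1$-Lipschitz in $L^1(P)$.

### A.1 Preliminary lemmas

Call $g$ *interior* if it is bounded away from $0$ and $1$, and satisfies $I(g)<\kappa$ and $\delta<Pg<(1+\delta)/2$. Our first lemma shows that a single subgroup defeats all rules that are too short.

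**Lemma 1.** *If $\kappa>0$ and $0\le\ell_0<\Lambda_P(\kappa)$, there are an interior $g$ and $\eta>0$ such that*

$$
P[g(1-\alpha-h)]\ge\eta\qquad\text{whenever }\ell(h)\le\ell_0. \tag{9}
$$

*Proof.* Give the inclusion functions the weak-* topology of $L^\infty(P+P_X\times\mathrm{leb})$, in which they form a compact set. Each map $h\mapsto P[gh]$ is continuous. The length $\ell$ is lower semicontinuous, being the supremum of its truncations to $|y|\le t$. Hence $\{\ell\le\ell_0\}$ is compact and convex.

On this set, $\Delta$ is positive and lower semicontinuous, so it has a positive minimum. The minimax theorem for a separately continuous, bi-affine function on two convex sets, one of them compact (Sion, 1958), gives $g_0\in\mathcal G_\kappa$ satisfying (9) for some $\eta>0$. After rescaling $g_0$ and $\eta$, we may assume $Pg_0=\delta$.

For $u\in(0,1)$, the function $g=(1-u)g_0+u(1+\delta)/2$ is interior and satisfies $|g-g_0|\le u$. Taking $u$ small and halving $\eta$ completes the proof. ∎

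The second lemma is the soft covering bound. Let $V_1,\dots,V_N$ be independent. Let $\xi_{ikj}$, for $i\le N$, $k\le s$ and $j\le M$, be i.i.d. and independent of the $V_i$. Suppose that each $\phi_i(v,\xi_1,\dots,\xi_s)$ takes values in $[0,R]$, is symmetric in its last $s$ arguments, and has mean one over those arguments for every $v$. Define

$$
W=M^{-s}\sum_{\mathbf j\in[M]^s}\Pi_{\mathbf j},
\qquad
\Pi_{\mathbf j}=\prod_{i=1}^N\phi_i(V_i,\xi_{i1j_1},\dots,\xi_{isj_s}).
$$

**Lemma 2.** *For every $R\ge1$ and $\rho\in(0,1)$ there are constants $c,C>0$, depending only on $R$ and $\rho$, such that*

$$
\sum_{i=1}^N\mathbb E[\phi_i\log\phi_i]\le\rho\,s\log M
\quad\Longrightarrow\quad
\mathbb E[W\log W]\le CsM^{-c}.
$$

*Proof.* Choose $\theta\in(0,1]$ so that $\omega=(1+\theta)R^\theta$ satisfies $\omega\rho<1$. Write $\phi_i$ for the $i$-th factor of $\Pi_{\mathbf 1}$, where $\mathbf 1=(1,\dots,1)$. For $S\subseteq[s]$, let

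$$
\phi_{i,S}=\mathbb E\big[\phi_i\mid V_i,(\xi_{ik1})_{k\in S}\big].
$$

We first claim that

$$
\mathbb E[\phi_{i,S}\log\phi_{i,S}]\le\frac{|S|}{s}\,\mathbb E[\phi_i\log\phi_i].
$$

By symmetry, the left side is a number $e_k$ depending only on $k=|S|$, and $e_0=0$. Consider the law tilted by $\phi_i$. By the chain rule, $e_{k+1}-e_k$ is the expected relative entropy between the conditional law of the $(k+1)$-st argument, given $V_i$ and the first $k$ arguments, and its original law. Convexity of relative entropy and symmetry show that these increments are nondecreasing. The claim follows.

Next, for $r\in[0,R]$,

$$
r^{1+\theta}\le1+(1+\theta)(r-1)+\theta\omega\,(r\log r-r+1).
$$

Indeed, the two sides agree to first order at $r=1$, and the right side has the larger second derivative. Since $\mathbb E\phi_{i,S}=1$, the last two displays give

$$
\prod_i\mathbb E\big[\phi_{i,S}^{1+\theta}\big]
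\le\exp\Big\{\theta\omega\frac{|S|}{s}\sum_i\mathbb E[\phi_i\log\phi_i]\Big\}
\le M^{\theta\omega\rho|S|}.
$$

Let $\mathcal F$ be generated by all the $V_i$ and $\xi_{ik1}$. Grouping the indices $\mathbf j$ by $S=\{k:j_k=1\}$ gives

$$
\mathbb E[W\mid\mathcal F]\le\sum_Su_S,\qquad u_S=M^{-|S|}\prod_i\phi_{i,S}.
$$

By symmetry, $\mathbb E[W\log W]=\mathbb E[\Pi_{\mathbf 1}\log W]$. We now apply Jensen's inequality given $\mathcal F$, then the bound $(\sum u_S)^\theta\le\sum u_S^\theta$, and then Jensen's inequality under the density $\Pi_{\mathbf 1}$. This yields

$$
\begin{aligned}
\mathbb E[W\log W]
&\le\frac1\theta\log\sum_S\mathbb E[\Pi_{\mathbf 1}u_S^\theta]
=\frac1\theta\log\sum_SM^{-\theta|S|}\prod_i\mathbb E\big[\phi_{i,S}^{1+\theta}\big]\\
&\le\frac s\theta\log\big(1+M^{-\theta(1-\omega\rho)}\big).
\end{aligned}
$$

Take $C=1/\theta$ and $c=\theta(1-\omega\rho)$. ∎

The third lemma limits how much a subgroup chosen from the data can know about the responses.

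**Lemma 3.** *Let $\widehat{\mathcal X}\in\mathfrak X$ be selected using the training data. There is a function $g$ with $I(g)\le n^{-1}\log m_n(\mathfrak X)$ such that, for every fixed bounded $\psi$,*

$$
\mathbb E\,P_n[\mathbf 1_{\widehat{\mathcal X}}\psi]=P[g\psi].
$$

*Proof.* Let $B_i=\mathbf 1\{X_i\in\widehat{\mathcal X}\}$ and $g_i(x,y)=\mathbb P\{B_i=1\mid X_i=x,Y_i=y\}$. The identity holds for $g=n^{-1}\sum_ig_i$. Given $X_{1:n}$, the vector $B$ takes at most $m_n(\mathfrak X)$ values. Therefore

$$
\log m_n(\mathfrak X)\ge I(B;Y_{1:n}\mid X_{1:n})
\ge\sum_iI(B;Y_i\mid X_{1:n})
\ge\sum_iI(B_i;Y_i\mid X_i)
\ge nI(g).
$$

The second step uses independence of the responses given the features. The third uses independence of $Y_i$ from the other feature vectors given $X_i$. The last is convexity. ∎

### A.2 Proof of Theorem 1

The claim is immediate if $\Lambda_P(\kappa)=0$. Otherwise, fix $0\le\ell_0<\Lambda_P(\kappa)$ and take $g$ from Lemma 1. We construct classes for which $\mathrm{Len}_n\ge\ell_0$ for all large $n$. Letting $\ell_0$ increase slowly enough with $n$ then proves the theorem.

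For any set $\mathcal X$, define

$$
r_{\mathcal X}(x,y)=\frac{g(x,y)}{\bar g(x)}\,\mathbf 1\{x\in\mathcal X\}
+\frac{1-g(x,y)}{1-\bar g(x)}\,\mathbf 1\{x\notin\mathcal X\}.
$$

Since $\mathbb E[r_{\mathcal X}\mid X]=1$, the measure $r_{\mathcal X}P$ is a distribution with marginal $P_X$. Both $r_{\mathcal X}$ and $1/\bar g$ are bounded by a constant $R\ge1$ that depends only on $g$.

Suppose that $\mathcal X_1,\dots,\mathcal X_M\in\mathfrak X$ all have probability at least $\delta$, and set

$$
W=\frac1M\sum_{j=1}^M\frac{\mathbf 1\{X_{n+1}\in\mathcal X_j\}}{\bar g(X_{n+1})}\prod_{i=1}^nr_{\mathcal X_j}(X_i,Y_i). \tag{10}
$$

Apply (1) to the set $\mathcal X_j$ under the distribution $r_{\mathcal X_j}P$, and average over $j$. With expectations now taken under $P$, this gives

$$
\mathbb E\Big[W\,g(X_{n+1},Y_{n+1})\big(1-\alpha-\mathbf 1\{Y_{n+1}\in\widehat C_n(X_{n+1})\}\big)\Big]\le0.
$$

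The factor multiplying $W$ is at most one in absolute value. Hence every CC method satisfies

$$
P[g(1-\alpha-h_n)]\le\mathbb E|W-1|. \tag{11}
$$

By (9), it remains to choose the sets so that the right side tends to zero.

Take $M=\lfloor e^{\kappa n}\rfloor-1$. Since $P_X$ is nonatomic, we can partition $\mathbb R^d$ into $D$ cells of probability $1/D$. Let $k(x)$ be the cell containing $x$. Draw independent uniform variables $U_{jk}$, and put

$$
\mathcal X_j=\{x:U_{j,k(x)}\le\bar g(x)\}.
$$

Each $P_X(\mathcal X_j)$ has mean $Pg>\delta$ and variance at most $1/D$. For large $D$, all $M$ sets therefore have probability at least $\delta$, on an event of probability at least $1/2$.

Consider Lemma 2 with $s=1$, $N=n+1$, $V_i=(X_i,Y_i)$ and uniform $\xi$'s. Use the factors of (10), with membership determined by $\xi\le\bar g(x)$. Each training factor has $\mathbb E[\phi_i\log\phi_i]=I(g)$, and the test factor contributes at most $\log R$. As $I(g)<\kappa$, the lemma applies for large $n$. By Pinsker's inequality, the resulting average $W'$ satisfies $\mathbb E|W'-1|\to0$.

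Given data whose features lie in distinct cells, $W$ and $W'$ have the same conditional law. Averaging over both the data and the random sets, we obtain

$$
\mathbb E|W-1|\le\mathbb E|W'-1|+R^{n+1}(n+1)^2/D.
$$

Choose $D=D_n$ so large that the right side tends to zero. Some realization of the sets then has all probabilities at least $\delta$, and has $\mathbb E|W-1|$ at most twice this bound. These sets, together with $\mathbb R^d$, form $\mathfrak X_n$. ∎

### A.3 Proof of Theorem 2

**Coverage.** We may assume $\tau\le\alpha\delta/4$. This implies $n\ge8$, and hence $(n-1)\tau\ge1$. Fix $P$ and $\mathcal X\in\mathfrak X$ with $P_X(\mathcal X)\ge\delta$. By the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities, outside an event of probability at most $(K+3)e^{-2n\tau^2}=1/n$ we have

$$
\max_{h\in\mathcal H}(P-P_n)[\mathbf 1_{\mathcal X}(1-h)]\le\tau,\qquad
(P_n-P)\mathbf 1_{\mathcal X}\le\tau,\qquad
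\sup_t(P-P_n)\mathbf 1\{|y|>t\}\le\tau.
$$

When these bounds hold, every candidate that passes the audit satisfies

$$
P[\mathbf 1_{\mathcal X}(1-h)]\le\alpha\max(P_n\mathbf 1_{\mathcal X},\delta)-2\tau\le\alpha P_X(\mathcal X)-\tau.
$$

The interval in step 3 misses at most a fraction $\alpha\delta/2$ of the sample, by Markov's inequality. Its miscoverage is thus at most $\alpha\delta/2+\tau\le\alpha P_X(\mathcal X)-\tau$ as well. Consequently,

$$
\mathbb P\{X_{n+1}\in\mathcal X,\ Y_{n+1}\notin\widehat C_n(X_{n+1})\}-\alpha P_X(\mathcal X)
\le-\tau(1-1/n)+1/n\le0.
$$

**Length.** We first note that

$$
\Delta(h)=\sup_{g:\,I(g)\le\kappa}\big\{P[g(1-h)]-\alpha\max(Pg,\delta)\big\}. \tag{12}
$$

Indeed, if $Pg<\delta$, mixing $g$ with the constant $1$ raises its mean to $\delta$. This does not increase $I(g)$ or decrease $P[g(1-h)]$.

Choose $h_0=\mathbf 1\{|y|\le t\}$ with $P(1-h_0)\le\alpha\delta/2$, so that $\Delta(h_0)\le-\alpha\delta/2$. Fix $\zeta>0$. Mixing a nearly optimal feasible function with a small multiple of $h_0$ gives $h$ with

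$$
\Delta(h)<0,\qquad \ell(h)<\Lambda_P(\kappa)+\zeta.
$$

The step functions of the generic list approximate $h$ in $L^1(P+P_X\times\mathrm{leb})$. We may therefore assume that $h$ is one of them, and so belongs to $\mathcal H$ for all large $n$.

Apply Lemma 3 to the maximizer in (4). By Jensen's inequality,

$$
\mathbb E\,T(h)\le P[g(1-h)]-\alpha\max(Pg,\delta)
$$

for some $g$ with $I(g)\le\kappa+o(1)$. Multiplying $g$ by a factor $1-o(1)$ makes $I(g)\le\kappa$, so (12) gives $\mathbb E\,T(h)\le\Delta(h)+o(1)$. Changing one observation changes $T(h)$ by at most $2/n$. Since $\tau\to0$, McDiarmid's inequality shows that $h$ fails the audit with exponentially small probability.

When $h$ passes, the selected rule has length at most $\ell(h)+2\max_{\mathcal H}|\widehat\ell-\ell|$. By Hoeffding's inequality, this maximum has expectation $O((\log n)^{3/2}/\sqrt n)$. When $h$ fails, the length is at most $2\log n+2\widehat t$. This event contributes $o(1)$ to the expected length, because the averages $P_n|y|$ are uniformly integrable. Letting $\zeta\to0$ proves the bound.

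**Exchangeability.** Keep the same $h$, and write $\Delta(h)=-\eta$. We have

$$
\alpha\max(p,\delta)=\max_{\lambda\in[0,\alpha]}\{\alpha\delta+\lambda(p-\delta)\}.
$$

By (12) and the minimax theorem, there is $\lambda\in[0,\alpha]$ such that, with $\beta=(\alpha-\lambda)\delta$,

$$
P[g(1-h-\lambda)]\le\beta-\eta\qquad\text{whenever }I(g)\le\kappa.
$$

Taking $g=0$ shows that $\beta>0$.

To decide whether to include $y$ at $x$, add $(x,y)$ to the training data, and let $P_{n+1}$ be the resulting empirical measure. If

$$
\max_{\mathcal X\in\mathfrak X_n}P_{n+1}[\mathbf 1_{\mathcal X}(1-h-\lambda)]\le\beta, \tag{13}
$$

include $y$ when $h(x,y)>U$. Otherwise, include $y$ when $|y|$ is at most $\beta^{-1}$ times the mean absolute response in the augmented sample.

This rule treats the $n+1$ points symmetrically. In both cases, the expected fraction of those points that lie in $\mathcal X$ and are missed is at most $\beta+\lambda P_{n+1}\mathbf 1_{\mathcal X}$. Consider any exchangeable law with $p=\mathbb P\{X_{n+1}\in\mathcal X\}\ge\delta$. The probability that the test point lies in $\mathcal X$ and is missed is then at most $\beta+\lambda p\le\alpha p$. This proves CCE.

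Under $P$, Lemma 3 and McDiarmid's inequality show that the maximum in (13), computed from the training data alone, is at most $\beta-\eta/2$ with probability tending to one. On that event, (13) holds for every $(x,y)$ once $n$ is large. Off that event, the second case adds at most $2\sum_{i\le n}|Y_i|/(\beta(n+1)-1)$ to the length. By uniform integrability, the expected length is at most $\ell(h)+o(1)$. ∎

## B Additional proofs

### B.1 Proof of Proposition 1

If $Ph_0\ge1-c\alpha\delta$, then $P[gh_0]\ge(1-c\alpha)Pg$ whenever $Pg\ge\delta$. Thus $\frac{1-\alpha}{1-c\alpha}h_0$ is feasible at every $\kappa$, which proves $\Lambda_P(\kappa)\le L_P^{\rm all}$.

The reverse inequality adapts the level set argument of Barber et al. (2021). Let $h$ be feasible, and let $\sigma\in[0,1]$ be a $\delta$-quantile of $h(X,Y)$. Choose $g$ with $Pg=\delta$, equal to one on $\{h<\sigma\}$ and to zero on $\{h>\sigma\}$. Since $I(g)\le H(\delta)\le\kappa$, we have

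$$
\sigma\delta\ge P[gh]\ge(1-\alpha)\delta.
$$

Hence $\sigma=(1-\alpha)/(1-c\alpha)$ for some $c\in[0,1]$. The function $h_0=\min(h/\sigma,1)$ satisfies $P(1-h_0)=P[g(1-h/\sigma)]\le c\alpha\delta$. Therefore $\ell(h)\ge\sigma\ell(h_0)\ge L_P^{\rm all}$. ∎

### B.2 Proof of Theorem 3

**Reduction to residuals.** Suppose that $g$ depends only on $\epsilon$. Replacing any $h$ by $e\mapsto\mathbb E\,h(X,\mu(X)+e)$ preserves $\ell(h)$ and $P[gh]$.

Suppose instead that $h$ depends only on $\epsilon$. Replacing any $g$ by $\mathbb E[g\mid\epsilon]$ preserves $Pg$ and $P[gh]$. It does not increase the information, because independence gives

$$
I(G;\epsilon)\le I(G,X;\epsilon)=I(G;\epsilon\mid X).
$$

We may therefore work with functions of the residual only.

**A saddle point.** Fix $\kappa\ge0$ and write $\Lambda=\Lambda_f(\kappa)$. This number is finite, and it is positive because $f$ is bounded. An optimal $h$ exists by the compactness used in Lemma 1.

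Every $h'$ with $\int h'\le\Lambda$ has $\Delta(h')\ge0$, since otherwise a slightly smaller multiple of $h'$ would be feasible and shorter than $\Lambda$. The set $\mathcal G_\kappa$ is convex, closed and bounded in $L^2(f)$, and so is weakly compact. By the minimax theorem, there is $g\in\mathcal G_\kappa$ with

$$
\int gh'f\le(1-\alpha)\int gf\qquad\text{whenever }\int h'\le\Lambda.
$$

Rescale it so that $\int gf=\delta$. Every optimal $h$ then has three properties:

1. $\int ghf=(1-\alpha)\delta$.
2. $h=1$ on $\{gf>t\}$ and $h=0$ on $\{gf<t\}$, for a number $t>0$ that does not depend on $h$.
3. $g$ minimizes $\int g'hf$ among all $g'\in\mathcal G_\kappa$ with $\int g'f=\delta$.

Properties 1 and 3 follow from feasibility. Property 2 is the Neyman–Pearson lemma, since $h$ maximizes $\int gh'f$ subject to $\int h'\le\Lambda$. The case $t=0$ is excluded by property 1.

Conversely, suppose that some $g\in\mathcal G_\kappa$ of mean $\delta$ and some feasible $h$ satisfy properties 1 and 2. Then $h$ is optimal, because every feasible $h'$ of finite length satisfies

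$$
t\int(h'-h)\ge\int(h'-h)gf\ge0. \tag{14}
$$

**Part (a).** Define $c\in(0,1]$ by $\int_{\{f<t_*\}}f=c\alpha\delta$, and let

$$
h_*=\frac{1-\alpha}{1-c\alpha}\,\mathbf 1\{f\ge t_*\}.
$$

By Appendix B.1, $h_*$ is feasible at every $\kappa$. The pair $(g_*,h_*)$ satisfies property 1, since $g_*=1$ on $\{f<t_*\}$. It also satisfies property 2 with $t=t_*$. To check this, note that $\{g_*f<t_*\}=\{f<t_*\}$, and that if $c<1$ then $t_*=t_1$ and $g_*f\le t_*$ everywhere. By (14), $\Lambda_f(\kappa)=\int h_*$ for all $\kappa\ge\kappa_*$. By Proposition 1, this value is $L_P^{\rm all}$.

Now suppose that $\Lambda_f(\kappa)=L_P^{\rm all}$. Then $h_*$ is optimal, and satisfies properties 1 and 2 with the saddle point function $g$. Property 1 forces $g=1$ on $\{f<t_*\}$. Since $h_*=0$ there, property 2 and continuity of $f$ give $t\ge t_*$. Since $h_*>0$ elsewhere, we have $gf\ge t_*$ elsewhere. Thus

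$$
g\ge\min(t_*/f,1).
$$

If $a_*=0$, equality of the means forces $g=g_*$. Otherwise, put $\psi=\mathrm{kl}(\cdot\|\delta)$. At almost every point, either $g_*=a_*$ or $g\ge g_*>a_*$. In both cases, convexity gives

$$
\psi(g)-\psi(g_*)\ge\psi'(a_*)(g-g_*).
$$

Integrating against $f$ yields $\kappa\ge I(g)\ge\kappa_*$.

**Part (b).** Let $h$ be optimal. Constant functions near $\delta$ satisfy $\int\mathrm{kl}(g'\|\delta)f<\kappa$, so the convex problem in property 3 has Lagrange multipliers $\lambda\ge0$ and $\nu\in\mathbb R$. That is, $g$ maximizes

$$
\int\big[g'(\nu-h)-\lambda\,\mathrm{kl}(g'\|\delta)\big]f \tag{15}
$$

over all $g'$, and $\lambda(I(g)-\kappa)=0$.

If $\lambda=0$, then $h$ is feasible at every level of information, contradicting part (a). Hence $\lambda>0$ and $I(g)=\kappa$. Pointwise maximization gives

$$
\lambda(\operatorname{logit}g-\operatorname{logit}\delta)=\nu-h.
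$$

Let $a$ and $b$ be the values of $g$ that this equation assigns to $h=1$ and $h=0$. Then $a\le g\le b$. By property 2, $g=a$ where $gf>t$, and $g=b$ where $gf<t$. This proves (6) and (7).

For uniqueness, the same argument applies to any optimal function with the same $g$. Each is an affine function of $\operatorname{logit}g$ that vanishes on $\{f<t\}$, where $g$ is constant. Any two are therefore proportional, and property 1 makes them equal.

Finally, take any solution of (6) and (7). Its $g$ maximizes (15) with $\lambda=1/(\operatorname{logit}b-\operatorname{logit}a)$ and a suitable $\nu$. This gives property 3, so $h$ is feasible. It is optimal by (14).

**Part (c).** The cases $\beta\le\alpha\delta$ and $\beta>\alpha$ are immediate, so let $\beta\in(\alpha\delta,\alpha]$. By convexity, we may replace $g$ by its conditional mean given the coverage indicator. A subgroup of probability $\delta$ and miscoverage $v$ then has information

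$$
\delta\,\mathrm{kl}(v\|\beta)+(1-\delta)\,\mathrm{kl}\Big(\frac{\beta-v\delta}{1-\delta}\,\Big\|\,\beta\Big).
$$

This is continuous and strictly increasing for $\beta\le v\le\min(1,\beta/\delta)$. Thus no $v>\alpha$ is attainable exactly when (8) holds.

The left side of (8) is the mutual information of a binary channel whose transition probabilities are affine in $\beta$. It is therefore convex in $\beta$, and it vanishes only at $\beta=\alpha$. Hence it is strictly decreasing on $[\alpha\delta,\alpha]$. Its value at $\beta=\alpha\delta$ is $H(\alpha\delta)-\delta H(\alpha)$, which proves the last claim. ∎

### B.3 Proof of Theorem 4

**Upper bounds.** For a fixed set of $s$ coordinates, each family has VC dimension at most $2s$. By Sauer's lemma,

$$
m_n(\mathfrak X_n)\le1+\binom ds\Big(\frac{en}{2s}\Big)^{2s}=e^{\kappa n+o(n)}.
$$

Apply the two methods of Appendix A.3 to the pairs $(X_i,Y_i-\mu(X_i))$, using step functions of the residual only. By the reduction in Appendix B.2, $\Delta(h)$ and the choices of $h$ and $\lambda$ do not depend on $d$, $\mu$ or the feature distribution. The same proof therefore bounds both limiting lengths by $\Lambda_f(\kappa)$.

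**A product codebook.** Fix an interior function $g$ of the residual, and put $p=\int gf$. By Lemma 1, the lower bounds in (a) and (b) will follow if every sequence of valid methods satisfies

$$
\limsup_{n\to\infty}P[g(1-\alpha-h_n)]\le0. \tag{16}
$$

Each of the three families contains a set $A\subseteq\mathbb R^s$ of probability $p$ that is invariant under permutations of the coordinates. It is obtained by thresholding $\sum_kx_k$, $\sum_kx_k^2$ or $\max_kx_k$, respectively.

Form $s$ disjoint blocks of $M=\lfloor d/s\rfloor$ features, and let $x_{kj}$ be feature $j$ of block $k$. For $\mathbf j\in[M]^s$, define

$$
\mathcal X_{\mathbf j}=\{x:(x_{1j_1},\dots,x_{sj_s})\in A\}\in\mathfrak X_n.
$$

Since $(d/s)^s\le\binom ds\le(ed/s)^s$ and $s=o(n)$, we have $s\log M\sim\kappa n$.

**Parts (b) and (c).** Define $W$ as in (10), now averaging over these $M^s$ sets, with $\bar g=p$. This is the average in Lemma 2, with $V_i=\epsilon_i$ and with the features in the role of the $\xi$'s. We may take $R=\max\{1/\delta,2/(1-\delta)\}$, and the total information is at most $nI(g)+\log R$. For any $\rho\in(I(g)/\kappa,1)$ and all large $n$, inequality (11), Pinsker's inequality and Lemma 2 give

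$$
P[g(1-\alpha-h_n)]\le\sqrt{2CsM^{-c}}.
$$

This tends to zero if $d\ge n^\gamma$ with $\gamma>1+1/c$, which proves (b). For (c), apply Lemma 1 at $\kappa'$, and take $\rho=(1+\kappa'/\kappa)/2$.

**Part (a).** In this case Lemma 2 gives only a relative entropy of order $o(n)$, and we turn it into a coupling.

Let $N=n+1$, and draw $J$ uniformly from $[M]^s$. Given $J$, draw $Z_i'=(X_i',\epsilon_i')$, for $i\le N$, independently from $r_{\mathcal X_J}P$. Set $B_i'=\mathbf 1\{X_i'\in\mathcal X_J\}$. Choose $u\in(0,1)$ with $I(g)+u\log2<\kappa$, and let $k=\lceil un\rceil$.

We compare the law of $(Z',B_1',\dots,B_k')$ with a reference law. Under the reference law, the data follow $P^N$, and the labels $B_i$ are conditionally independent Bernoulli variables with means $g(\epsilon_i)$. The likelihood ratio again has the form in Lemma 2. Its factor is $r_{\mathcal X_{\mathbf j}}$ for $i>k$. For $i\le k$, we take $V_i=(\epsilon_i,B_i)$, and the factor is

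$$
\frac{B_i\,\mathbf 1\{X_i\in\mathcal X_{\mathbf j}\}}{p}
+\frac{(1-B_i)\,\mathbf 1\{X_i\notin\mathcal X_{\mathbf j}\}}{1-p}.
$$

Each factor of this second kind has information $H(p)\le\log2$. The lemma thus applies, and bounds the relative entropy by $Cs=o(n)$.

Let $\pi_i=\mathbb P\{B_i'=1\mid Z'\}$. By the chain rule, and by superadditivity of relative entropy with respect to a product measure,

$$
\mathrm{KL}\big(\mathrm{law}(Z')\,\|\,P^N\big)+\sum_{i\le k}\mathbb E\,\mathrm{kl}\big(\pi_i\,\|\,g(\epsilon_i'))=o(n).
$$

By symmetry, the expectation in the sum is the same for every $i\le N$. Pinsker's inequality therefore gives $\max_i\mathbb E|\pi_i-g(\epsilon_i')|\to0$.

Marton's (1986) inequality states that any law $Q$ on $N$-tuples can be coupled with $P^N$ so that the expected fraction of differing coordinates is at most $\sqrt{\mathrm{KL}(Q\|P^N)/(2N)}$. We use it to construct $Z=((X_i,\epsilon_i))_{i\le N}\sim P^N$, conditionally independent of $J$ given $Z'$, such that

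$$
\frac1N\sum_i\mathbb P\{Z_i\ne Z_i'\}\to0.
$$

Let $c_i(Z)$ be the probability that the method covers point $i$ when it is trained on the other $n$ points in a uniformly random order. A random ordering of any fixed $Z$ is exchangeable. Hence CCE implies

$$
\sum_i\mathbf 1\{X_i\in\mathcal X_J\}\,(1-\alpha-c_i(Z))\le0
\qquad\text{whenever}\qquad
\sum_i\mathbf 1\{X_i\in\mathcal X_J\}\ge\delta N.
$$

The condition on the right holds with probability tending to one. This is because the $B_i'$ are i.i.d. Bernoulli with mean $p>\delta$, and the coupling changes $o(n)$ points in expectation.

Now divide by $N$ and take expectations. We replace $\mathbf 1\{X_i\in\mathcal X_J\}$ successively by $B_i'$, $\pi_i$, $g(\epsilon_i')$ and $g(\epsilon_i)$. The second replacement is exact, by conditional independence, and each of the others costs $o(1)$. We obtain

$$
P[g(1-\alpha-h_n)]=\frac1N\sum_i\mathbb E\big[g(\epsilon_i)(1-\alpha-c_i(Z))\big]\le o(1),
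$$

which is (16). ∎
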